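# A sharp gap between bisecting K-means and the optimal partition on thin high-dimensional ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from the optimal bisection K-means stops on $N$ independent points, uniform in a fixed $p$-dimensional ellipsoid, as $N\to\infty$. The major semi-axis is 1. Given a tolerance $\eta$, the other semi-axes are assumed to be small enough, and the sum $\tau$ of their squares large enough. With probability exponentially close to 1 in $\tau$, K-means initialized by Principal Direction Divisive Partitioning (PDDP) stops $\pi\tau/(2(\pi-2))$ points away from the optimal partition, with excess cost $\pi\tau^2/((\pi-2)pN)$. Both values hold up to a factor $1\pm\eta$. They also hold simultaneously for $N^{1/2-\eta}$ runs started from random hyperplanes through the centroid. Single-point moves remove all but a small fraction of this gap.

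**Keywords:** K-means; principal direction divisive partitioning; local minima; restarts; lower bounds

## 1. Introduction and problem statement

We consider the bisection of a data set $M=[x_1,\dots,x_N]\in\Re^{p\times N}$ into sub-clusters $M_L$ and $M_R$, with centroids $w_L$ and $w_R$. Its quality is measured by

$$J=\sum_{x_i\in M_L}\|x_i-w_L\|^2+\sum_{x_i\in M_R}\|x_i-w_R\|^2. \tag{1}$$

The minimum of $J$ is denoted by $J_*$.

Savaresi and Boley [15] compared bisecting K-means with PDDP [2] on data uniform in an ellipsoid. For an infinite planar data set with semi-axes 1 and $a<1$, they showed that the angle of the splitting line obeys $\tan\alpha_{k+1}=a^2\tan\alpha_k$. K-means thus converges to the PDDP partition from almost every start. Their experiments on finite data suggest that local minima fade as $N$ grows, and are mildest on thin ellipsoids. They recommend many random restarts for the best quality, and initialization by PDDP as a cheaper alternative.

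We ask how close these two procedures come to $J_*$ in the seemingly favourable case of a thin ellipsoid and a very large sample. Let $\tau$ be the sum of the squared minor semi-axes. Given $\eta$, suppose that each minor semi-axis is small enough and that $\tau$ is large enough. We prove that, with limiting probability at least $1-e^{-c\tau}$:

– the PDDP-initialized run, and *every one* of $N^{1/2-\eta}$ runs started from random hyperplanes through the centroid, satisfy

$$\#\{\text{points assigned differently from the optimum}\}=(1\pm\eta)\frac{\pi\tau}{2(\pi-2)},\qquad J-J_*=(1\pm\eta)\frac{\pi\tau^2}{(\pi-2)pN}; \tag{2}$$

– subsequent single-point moves reduce these quantities to at most $\eta\tau$ and $\eta\tau^2/(pN)$.

If all the minor semi-axes equal the same small constant, the number of misplaced points is therefore proportional to $p$. More data do not reduce it, and the best of the restarts is, to leading order, no better than the worst.

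The cause is a variable that vanishes in the model of [15]: the offset of the splitting hyperplane. It contracts by a factor close to $2/\pi$ per step, much more slowly than the angles. A run therefore ends by sliding the hyperplane parallel to itself. Each point attracts its own centroid and so resists changing side, which stops the slide early.

Earlier guarantees concern statistical accuracy [10,12] rather than the minimization of Eq. (1). The bad local minima of [1,14] place centroids far from their correct positions, which does not happen here. The closest results are those of Silva-Sánchez and Lederman [17] and Lederman et al. [8]. They show, for noisy Gaussian mixtures, that nearly every partition is a fixed point of K-means when the dimension is large compared with $N$. The attraction of a point on its own centroid is central to their work, and to the comparison with Hartigan's method in [18]. For fixed dimension, Lyu et al. [11] bound by $O_P(\log N)$ the number of points that can take part in an improving two-point move, once no single move helps. We know of no earlier lower bound of the form of Eq. (2) for fixed dimension and $N\to\infty$.

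Section 2 fixes the algorithms and the data model. Section 3 analyzes a rescaled model of the points near the optimal hyperplane. Section 4 transfers the analysis to finite data sets and proves the main result, Proposition 5.

## 2. The algorithms and the data model

Let $w$ be the centroid of $M$.

**Bisecting K-means: the algorithm.**

*Step 1.* Choose a unit vector $u$, and split $M$ by the hyperplane through $w$ with normal $u$.

*Step 2.* Compute $w_L$ and $w_R$, and assign every point to the nearer of them.

*Step 3.* Stop if no point has moved. Otherwise repeat Step 2.

**Bisecting K-means: remarks.**

The algorithm stops after finitely many steps [16]. In the *PDDP initialization*, $u$ is the principal direction of the centered data. In a *random initialization*, $u$ is drawn independently of the data from a fixed bounded density on the sphere. *Refinement* means Hartigan's method [18]: single points are moved, in any order, as long as some move decreases $J$.

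**The data model.**

Write $x=(\xi,y)\in\Re\times\Re^{p-1}$. The points are independent and uniform in

$$\xi^2+\|D^{-1}y\|^2\le1,\qquad D=\mathrm{diag}(a_1,\dots,a_{p-1}),\quad a_j>0. \tag{3}$$

We set

$$a=\max_j a_j,\qquad \tau=\sum_j a_j^2,\qquad m=E|\xi|,\qquad \lambda=(p+1)m^2,\qquad \kappa=\tau/\lambda .$$

The density of $\xi$ is $f_0(1-\xi^2)^{(p-1)/2}$. Hence $m=2f_0/(p+1)$ and $\lambda=2f_0m$, and $\lambda\to2/\pi$ as $p\to\infty$. We always assume that $a\le1/10$ and that $\tau$ is large. Since $p>\tau$, we may then assume $p\ge5$ and $0.6\le\lambda\le0.65$.

To each point we attach $Y=y/m$ and $v=(1,Y)$. Let $\mu$ be the law of $Y$ when $y$ is uniform in the central section $\xi=0$. Then

$$E_\mu\|Y\|^2=\kappa,\qquad A:=\lambda E_\mu[vv^T]=\mathrm{diag}(\lambda,a_1^2,\dots,a_{p-1}^2). \tag{4}$$

## 3. Theoretical results for an infinite boundary layer

In this section $C$ denotes an absolute constant and $\delta>0$ a small parameter. The symbol $o_\delta(X)$ denotes a quantity bounded by $X$ times a function of $\delta$ alone that tends to 0 with $\delta$.

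(a) *Layers, states and orbits.* A *layer* is a family of points $(s_i,Y_i)$ with $\|Y_i\|\le a/m$, where the numbers $s_i\ne0$ have no finite accumulation point. Later, $s_i$ will be a rescaled signed distance from the optimal hyperplane.

A *state* $\varepsilon$ is a finitely supported vector with $\varepsilon_i\in\{0,-\mathrm{sgn}\,s_i\}$. It records which points have changed side. The *weight* of an index set $S$ is $W(S)=\sum_{i\in S}|s_i|$. The weight $W(q)$ and size $|q|$ of a vector are those of its support. Put

$$h(\varepsilon)=\sum_i\varepsilon_i,\qquad z(\varepsilon)=\sum_i\varepsilon_iv_i,\qquad F(\varepsilon)=\tfrac12\|z(\varepsilon)\|^2-W(\varepsilon).$$

The *response* to a bounded field $(\phi_i)$ is the state with entries $\mathbf 1\{s_i+\phi_i>0\}-\mathbf 1\{s_i>0\}$. An *orbit* is a sequence of states in which the successor $\varepsilon^+$ of $\varepsilon$ is the response to

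$$\phi_i=v_i^Tz(\varepsilon)+e_i,\qquad |e_i|\le\delta|\varepsilon|. \tag{5}$$

The errors $e_i$ may change arbitrarily from step to step.

(b) *Regular layers.* A layer is *regular* if the following hold for every real $n\ge\kappa$.

(R1) For each interval $I\subset[-n,n]$, the number of $s_i$ in $I$ is within $\delta n$ of $\lambda$ times the length of $I\setminus[-\kappa/2,\kappa/2]$.

(R2) For each integer vector $q$ with entries in $[-2,2]$ and $W(q)\le n^2$,

$$\Big|\,\big\|\textstyle\sum_i q_iY_i\big\|^2-\kappa\|q\|^2\Big|\le\delta n\|q\|^2 .$$

Until Proposition 1 the layer is regular. We record three consequences.

First, a set of weight at most $n^2$, with $n\ge\kappa$, has at most $3n$ elements. Indeed, at most $2n$ of them lie in $[-n,n]$, and at most $n$ lie outside.

Second, write the field (5) as $\phi_i=h(\varepsilon)+\kappa\varepsilon_i+r_i$. If $\varepsilon$ and $S$ both have weight at most $n^2$, with $n\ge\kappa$, then

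$$\sum_{i\in S}|r_i|\le14\delta n^2. \tag{6}$$

To see this, let $q_i=\mathrm{sgn}(r_i-e_i)$ on $S$ and $q_i=0$ elsewhere. Applying (R2) to $\varepsilon\pm q$ and subtracting gives $\sum_S|r_i-e_i|\le5\delta n^2$. Moreover $\sum_S|e_i|\le9\delta n^2$.

Third, (R1) will supply lists of $j$ numbers, all at least $-\kappa$, of which at most $\lambda x+C\delta(x+\kappa)$ do not exceed $x$, for each $x\ge0$. Sorting such a list shows that

$$\text{its sum is at least }\ \frac{j^2}{2\lambda}-C\delta(j+\kappa)^2. \tag{7}$$

(c) *One step.* Let $W(\varepsilon)\le n^2$ with $n\ge\kappa$, and let $h=h(\varepsilon)$. Let $\varepsilon^\circ$ be the response to the ideal field $h+\kappa\varepsilon_i$. This field is bounded by $4n$, so $W(\varepsilon^\circ)\le Cn^2$. We claim that the set $S$ where $\varepsilon^+\neq\varepsilon^\circ$ satisfies

$$|S|\le C\sqrt\delta\,n,\qquad W(S)\le C\sqrt\delta\,n^2. \tag{8}$$

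Every $i\in S$ has $|s_i+h+\kappa\varepsilon_i|\le|r_i|$. On the part $S'$ of $S$ where $|s_i|>8n$, this gives $|r_i|\ge|s_i|/2$. By Eq. (6),

$$W(S')/2\le14\delta\max(n^2,W(S')).$$

Hence $W(S')\le28\delta n^2$ and $|S'|\le4\delta n$.

The rest of $S$ has weight at most $Cn^2$. By Eq. (6), at most $C\sqrt\delta n$ of its points have $|r_i|>\sqrt\delta n$. The others lie within $\sqrt\delta n$ of $-h$ or $-h\pm\kappa$, and (R1) allows at most $C\sqrt\delta n$ such points. This proves Eq. (8).

(d) *Sliding.* Call a state *distant* if $|h|\ge10\kappa$ and $W\le4h^2$. Consider an orbit starting from such a state. By symmetry, take $h>0$.

The ideal response equals 1 on $(-h,0)$ and vanishes outside $(-h-\kappa,0)$. By (R1) and Eq. (8), for small $\delta$,

$$h/2\le h^+\le0.7h,\qquad W(\varepsilon^+)\le h^2\le4(h^+)^2 .$$

The orbit therefore stays distant until $h$ drops below $10\kappa$.

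Let $\chi_b$ be the indicator of $\{-b<s_i<0\}$. Write $\varepsilon\approx\varepsilon'$ if their difference has size $o_\delta(\kappa)$ and weight $o_\delta(\kappa^2)$. The last of these distant states has $h\le20\kappa$ and $h^++\kappa<h$. Two applications of Eq. (8) show that, two steps later, the state is $\approx\chi_b$ with $b=h^++\kappa\in[6\kappa,11\kappa]$.

Now consider the recursion $b^+=\kappa+\lambda(b-\kappa/2)$. Its fixed point is $b_*=\kappa+n_*<2\kappa$, where

$$n_*=\lambda(b_*-\kappa/2)=\frac{\tau}{2(1-\lambda)}. \tag{9}$$

Suppose $\varepsilon\approx\chi_b$ with $b_*\le b\le11\kappa$. Then $b_*\le b^+\le b$, and (R1) gives $h=b^+-\kappa+o_\delta(\kappa)$. The ideal response differs from $\chi_{b^+}$ only where $\varepsilon\ne\chi_b$, or within $o_\delta(\kappa)$ of $-b^+$. By Eq. (8), $\varepsilon^+\approx\chi_{b^+}$.

Repeat this for a number of steps that tends to infinity slowly enough as $\delta\to0$. The orbit then reaches a state $\bar\varepsilon\approx\chi$, where $\chi=\chi_{b_*}$. The ideal dynamics used here is a hysteresis model of Preisach type [13], with a mean-field interaction.

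(e) *Trapping.* We must show that the errors cannot accumulate afterwards. By (R1),

$$W(\chi)=n_*\Big(\frac\kappa2+\frac{n_*}{2\lambda}\Big)+o_\delta(\kappa^2)<2\kappa^2. \tag{10}$$

Let $\hat\varepsilon$ be a later state. Assume inductively that all states from $\bar\varepsilon$ to the predecessor of $\hat\varepsilon$ have weight at most $4\kappa^2$. By (c), $W(\hat\varepsilon)\le C\kappa^2$.

In each of these steps, the increment $q=\varepsilon^+-\varepsilon$ satisfies $q_i(s_i+\phi_i)\ge0$. By (R2),

$$F(\varepsilon^+)-F(\varepsilon)=\sum_iq_i(s_i+\phi_i-e_i)+\tfrac12\Big\|\sum_iq_iv_i\Big\|^2\ge(1-C\delta)\frac\kappa2|q|. \tag{11}$$

Also by (R2), $F$ is within $C\delta\kappa^2$ of $F^\circ=h^2/2+\kappa|\varepsilon|/2-W$ on these states. Put $\Delta=\hat\varepsilon-\chi$. Summing Eq. (11) and using the triangle inequality gives

$$F^\circ(\chi+\Delta)-F^\circ(\chi)-\kappa|\Delta|/2\ge-o_\delta(\kappa^2).$$

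Expand the left side, using $h(\chi)=n_*+o_\delta(\kappa)$ and the fact that $\chi$ is the response to $n_*+\kappa\chi_i$. We obtain

$$G:=\sum_{\Delta_i\ne0}g_i\le\tfrac12\Big(\sum_i\Delta_i\Big)^2+o_\delta(\kappa^2),\qquad g_i=|s_i+n_*+\kappa\chi_i|. \tag{12}$$

Let $j_\pm$ count the indices with $\Delta_i=\pm1$.

– If $\Delta_i=-1$, then $s_i>-b_*$. The map $s_i\mapsto g_i$ translates $(-b_*,-\kappa/2)$ onto $(0,n_*+\kappa/2)$, and $(\kappa/2,\infty)$ onto $(n_*+\kappa/2,\infty)$. These images do not overlap.

– If $\Delta_i=1$, then $s_i\le-b_*$ and $g_i=|s_i|-n_*$.

By (R1), Eq. (7) applies to each group. Thus $G\ge(j_+^2+j_-^2)/(2\lambda)-o_\delta(\kappa^2)$. On the other hand, Eq. (12) gives $G\le(j_+^2+j_-^2)/2+o_\delta(\kappa^2)$. Since $\lambda\le0.65$, we conclude that $j_\pm=o_\delta(\kappa)$ and $G=o_\delta(\kappa^2)$.

As $|s_i|\le g_i+b_*$, this means $\hat\varepsilon\approx\chi$, with bounds independent of the number of steps. In particular $W(\hat\varepsilon)\le4\kappa^2$, which closes the induction.

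(f) *Single-point moves.* Let $W(\varepsilon)=n^2\ge\kappa^2$. Applying Eq. (7) to the numbers $|s_i|-\kappa/2$, on each side of 0, gives $W-\kappa|\varepsilon|/2\ge h^2/(2\lambda)-C\delta n^2$. Together with (R2), this yields

$$F(\varepsilon)\le-(1-\lambda)(n^2-3\kappa n/2)+C\delta n^2 .$$

Hence $F(\varepsilon)\ge-\kappa^2$ implies $W(\varepsilon)\le C\kappa^2$.

Suppose in addition that deleting one point from the support never raises $F$ by more than $1/2$. Taking $e_i=0$, this says that on the support

$$|s_i|\le\varepsilon_iv_i^Tz(\varepsilon)-\tfrac12\|Y_i\|^2\le\varepsilon_ih+\kappa/2+|r_i|+C\delta\kappa. \tag{13}$$

By Eq. (6), all but $o_\delta(\kappa)$ of these points have $|r_i|\le\sqrt\delta\kappa$. Then (R1) gives $|\varepsilon|\le\lambda|h|+o_\delta(\kappa)$. Since $|h|\le|\varepsilon|$, we get $|\varepsilon|=o_\delta(\kappa)$. Summing Eq. (13) gives $W(\varepsilon)=o_\delta(\kappa^2)$.

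We collect these facts, and then estimate the probability of regularity.

**Proposition 1.** Let $\delta$ be small and the layer regular.

(i) Every orbit that starts from a distant state satisfies, from some time on,

$$|\varepsilon|=n_*+o_\delta(\kappa),\qquad W(\varepsilon)\le4\kappa^2,\qquad F(\varepsilon)=-\frac{1-\lambda}{2\lambda}n_*^2+o_\delta(\kappa^2)\ge-\frac{\kappa^2}2 .$$

(ii) A state with $F\ge-\kappa^2$ has weight at most $C\kappa^2$. If moreover no single deletion raises $F$ by more than $1/2$, its size is $o_\delta(\kappa)$ and $F\ge-o_\delta(\kappa^2)$.

**Proof.** Part (i) follows from (d), (e) and Eq. (10). Part (ii) follows from (f) and $F\ge-W$. ∎

**Proposition 2.** Let $\Pi$ be a Poisson layer with intensity $\lambda\,ds\,\mu(dY)$. Call a layer *gapped* if $|s_i|\ge\|Y_i\|^2/2$ for all $i$. For every $\delta$ there is $c_1>0$ such that, if $a$ is small enough and $\tau$ large enough in terms of $\delta$,

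$$P(\Pi\text{ is gapped and not regular})\le e^{-(1+c_1)\tau}.$$

**Proof.** The uniform law on the unit ball of $\Re^{p-1}$ is a projection of the uniform law on the unit sphere of $\Re^{p+1}$. By the tensorized logarithmic Sobolev inequality [9, Ch. 5], a 1-Lipschitz function of independent such vectors is sub-Gaussian with variance parameter $C/p$.

For fixed $q\ne0$, the variable $X=\|\sum q_iY_i\|/\|q\|$ is such a function, with Lipschitz constant $a/m\le Ca\sqrt p$. Since $EX^2=\kappa$,

$$P\big(|X^2-\kappa|>C(a\sqrt{\kappa x}+a^2x)\big)\le2e^{-x},\qquad x\ge1. \tag{14}$$

The number of vectors $q$ in (R2) depends only on the $s_i$. It is at most $e^n\prod_i(1+4e^{-|s_i|/n})$, whose mean is $e^{n+8\lambda n}\le e^{7n}$. Use Eq. (14) with $x=11n$, and sum over $n=2^j\kappa$, $j\ge0$. If $a/\delta$ is small, (R2) fails with probability at most $e^{-3\tau}$.

The layer is gapped with probability $e^{-\lambda\kappa}=e^{-\tau}$. Given this event, the $s_i$ form a Poisson process with intensity $\lambda\mu(\|Y\|^2\le2|s|)$. Its $L^1$ distance from $\lambda\mathbf 1\{|s|\ge\kappa/2\}$ is $\lambda E|\|Y\|^2-\kappa|$. By Eq. (14) this is at most $\delta\kappa/100$ for large $\tau$.

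At each scale $n=2^j\kappa$, apply the Poisson tail bound to the intervals with endpoints on a grid of mesh $\delta n/100$. The conditional probability that (R1) fails is at most $\sum_jC\delta^{-2}\exp(-\delta^22^j\kappa/C)$. The claim follows. ∎

## 4. Results for finite data sets

From now on the ellipsoid is fixed, $N\to\infty$, and $L=\log N$. Constants in $O(\cdot)$ may depend on the ellipsoid, on $\eta$ and on the law of the initialization.

### 4.1. The dynamic model with an offset

(a) *Parameterization.* The *cut* $\theta=(t,\beta)\in\Re\times\Re^{p-1}$ assigns $x_i$ to $M_R$ when $\xi_i+\theta^Tv_i>0$. Let $\sigma_i=1$ on $M_R$ and $\sigma_i=-1$ on $M_L$. Let $\bar\sigma$ be their average, and put $\nu=(\nu_1,\nu')=N^{-1}\sum\sigma_i(x_i-w)$. Since $w_R=w+\nu/(1+\bar\sigma)$ and $w_L=w-\nu/(1-\bar\sigma)$, the next cut is

$$K(\theta)=\frac1{\nu_1}\Big(\frac{\bar\sigma\|\nu\|^2}{1-\bar\sigma^2}-\nu^Tw,\ m\nu'\Big). \tag{15}$$

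This is a smooth function of the averages $(\bar\sigma,N^{-1}\sum\sigma_ix_i,w)$. It vanishes at $(0,(m,0),0)$, where its linear part is

$$\frac1N\sum_i\big(m\sigma_iv_i-(\xi_i,0)\big). \tag{16}$$

(b) *Infinite data.* Put $Q=\mathrm{diag}(1,D^2)$ and $|u|_Q^2=u^TQu$. Mapping the ellipsoid to a ball shows that the two sides of the hyperplane $u^Tx=c|u|_Q$ have centroids

$$E[\xi\mid\xi>c]\,\frac{Qu}{|u|_Q},\qquad E[\xi\mid\xi<c]\,\frac{Qu}{|u|_Q}. \tag{17}$$

Let $\psi(c)$ be the average of the two conditional means. It is odd and smooth near 0, with $\psi'(0)=2f_0m=\lambda$. With $u=(1,\beta/m)$, the infinite-data map is

$$K_\infty(t,\beta)=\Big(\psi\big(t/|u|_Q\big)\frac{\|Qu\|^2}{|u|_Q},\ D^2\beta\Big). \tag{18}$$

Its second component is the recursion of [15], and its derivative at 0 is $A$.

(c) *Sampling errors.* We use the relative Vapnik–Chervonenkis inequality [3, Section 5]. With probability tending to 1, the sample frequency of every intersection $B$ of three half-spaces differs from $P(B)$ by

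$$O\big(L\sqrt{P(B)/N}+L/N\big). \tag{19}$$

Integrating over level sets gives the same bound for the average of $x\mathbf 1_B$, when $B$ is an intersection of two half-spaces. In particular $K=K_\infty+O(L/\sqrt N)$ near 0 and on

$$\Theta=\{|t|\le L^2/\sqrt N,\ \|\beta\|\le m\},$$

and $K$ maps $\Theta$ into itself.

For two cuts in $\Theta$, put $d_0=|t-t'|$, $d_1=\|\beta-\beta'\|$ and $d=d_0+d_1$. The region between them has probability $O(d)$. The first component of Eq. (18) has $t$-derivative in $[0.59,0.66]$ and $\beta$-derivative $O(L^2/\sqrt N)$. By Eq. (19) and the inequality of arithmetic and geometric means, their images satisfy

$$\tfrac12d_0-R\le d_0^+\le\tfrac23d_0+R,\qquad d_1^+\le a^2d_1+R,\qquad R=\frac dL+\frac{L^4}N. \tag{20}$$

(d) *The optimal partition.* By Eq. (17), the reduction in variance achieved by a hyperplane is its one-dimensional value at $c$, multiplied by $\|Qu\|^2/|u|_Q^2$. This factor is largest only when $u$ is along the major axis. The one-dimensional optimum is unique, and hence at $c=0$, because the density of $\xi$ is log-concave [7].

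When the infinite-data optimum is unique, the optimal sample centroids converge to it [12]. The optimal partition is thus given by a fixed point $\theta_*=o_P(1)$ of $K$. Since $K_\infty$ contracts near 0, $\theta_*=O(L/\sqrt N)$ with probability tending to 1. Let $\Omega$ be the event that this bound and Eq. (19) hold.

(e) *Nearby partitions.* On $\Omega$, put

$$s_i=\frac N{2m}(\xi_i+\theta_*^Tv_i),$$

and describe any other partition by its state $\varepsilon$ relative to the optimum. If the partition comes from a cut $\theta=o(1)$, Eqs (15) and (16) give

$$\frac N{2m}\big(K(\theta)-\theta_*\big)=z(\varepsilon)+o(|\varepsilon|). \tag{21}$$

Let $w_L^*,w_R^*$ be the optimal centroids, and $N_L,N_R$ the sizes of the new sub-clusters. Then

$$J-J_*=\sum_{\varepsilon_i\ne0}\Big|\|x_i-w_R^*\|^2-\|x_i-w_L^*\|^2\Big|-\frac{\|\sum\varepsilon_i(x_i-w_R^*)\|^2}{N_R}-\frac{\|\sum\varepsilon_i(x_i-w_L^*)\|^2}{N_L}. \tag{22}$$

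The optimal centroids tend to $(\pm m,0)$, so the first sum is $(8m^2+o(1))W(\varepsilon)/N$. Uniformly over states of bounded size and weight, we obtain

$$J-J_*=-\frac{8m^2}N\big(F(\varepsilon)+o(1)\big). \tag{23}$$

No single move improves the optimum. Hence every point with bounded $s_i$ has $|s_i|\ge\|v_i\|^2/2-o(1)$. Since $\|v_i\|^2=1+\|Y_i\|^2$, the layer of the optimum is gapped for large $N$.

### 4.2. The layer of the optimal partition

The optimum is selected by the data, so its layer is not Poisson. We bound the effect of this selection by counting fixed points in the manner of Kac [6]. A similar determinant counts the equilibria of finely discretized surfaces in [5].

Call a point *inner* if $|\xi_i|\le\omega=N^{-3/8}$, and *outer* otherwise. The inner points are within $O(\omega)$, in total variation, of a Poisson process. Replacing this slab of the ellipsoid by a cylinder adds $O(N\omega^3)=o(1)$ points on average. We can therefore construct $\Pi$, from the inner points and independent randomness, so that with probability tending to 1 its part with $|s|\le N\omega/(2m)$ consists exactly of the inner points $(N\xi_i/(2m),Y_i)$. Its intensity in $s$ is $2f_0m=\lambda$, as required.

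Let $\Pi^z$ be the image of $\Pi$ under $s_i\mapsto s_i+v_i^Tz$. For fixed $z$ it has the same law as $\Pi$. The layer of the optimum agrees, on the inner points, with $\Pi^{z_*}$, where $z_*=N\theta_*/(2m)$.

**Proposition 3.** For every measurable set $\mathcal B$ of layers,

$$\limsup_{N\to\infty}P(\Pi^{z_*}\in\mathcal B)\le\frac{P(\Pi\in\mathcal B)}{\det(I-A)} .$$

**Proof.** Consider cuts $\theta=2mz/N$ with $\|z\|\le N^{0.55}$. They give every outer point the sign $\sigma_i=\mathrm{sgn}\,\xi_i$. The outer points therefore enter $K$ only through their counts on the two sides and the vectors

$$Z=\frac1{2m}\sum_{\rm outer}\big(m\sigma_iv_i-(\xi_i,0)\big),\qquad \tilde Z=\sum_{\rm outer}(|\xi_i|,y_i).$$

Condition on $\Pi$, the inner points and the two counts. With probability tending to 1, the conditional mean of $Z$ is $o(\sqrt N)$. After centering and scaling by $\sqrt N$, the pair $(Z,\tilde Z)$ tends to a nondegenerate Gaussian law. Its two parts are independent in the limit, by the symmetries of the ellipsoid.

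The conditional law is log-concave, because it is an affine image of a sum of uniform vectors in convex sets. Weak convergence of log-concave densities to a density implies convergence in total variation [4, Proposition 2]. At a cost $o(1)$ in probability, we may thus treat $Z$ as independent of $\Pi$, the inner points, the counts and $\tilde Z$. Its density $\varphi_N$ is then centered Gaussian, with covariance $N$ times a fixed nonsingular matrix.

Divide the range of $z$ into cells on which the partition of the inner points is constant. On each cell, $NK(\theta)/(2m)$ is a smooth function $H(Z)$ that does not depend on $z$. Outside an event of vanishing probability not involving $Z$,

$$H(Z)=Z+Az+O(N^{0.4}),\qquad \partial H/\partial Z=I+o(1), \tag{24}$$

uniformly over the cells, their points $z$, and $\|Z\|\le N^{0.6}$. Indeed, by Eqs (4) and (19), the inner points contribute $Az+O(LN^{5/16})$ to the rescaled linear part (16). The rescaled quadratic remainder is $O(N^{0.2})$.

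A cell contains a fixed point exactly when $H(Z)$ belongs to it. By Eq. (24), $H$ is injective on the ball $\|Z\|\le N^{0.6}$. Change variables from $Z$ to $z=H(Z)$ and sum over the cells. Up to $o(1)$, the conditional probability of a fixed point with $\Pi^z\in\mathcal B$ is at most

$$(1+o(1))\int\mathbf 1\{\Pi^z\in\mathcal B\}\sup_{\|e\|\le N^{0.45}}\varphi_N\big((I-A)z+e\big)\,dz .$$

The indicator has mean $P(\Pi\in\mathcal B)$ for each $z$. The integral of the other factor tends to $1/\det(I-A)$. ∎

### 4.3. The direction from which the runs arrive

Proposition 1 applies to runs that reach a distant state. We now show that very few runs avoid doing so. Items (a) and (b) adapt the standard invariant-cone argument of hyperbolic dynamics. Fix $\eta\in(0,1/2)$, work on $\Omega$, and put $\rho=L^5/N$.

(a) *The cone.* A pair of cuts in $\Theta$ is *in the cone* if $d_1\le md_0$. For large $N$, Eq. (20) has three consequences:

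– if $d\ge\rho$ and the pair is in the cone, so is its image, and $d_0^+\ge d_0/3$;

– if $d\ge\rho$ and the pair is outside the cone, then $d_1^+\le2a^2d_1$;

– always $d^+\le0.7d+2L^4/N$, so that $d<\rho$ persists, and any two fixed points in $\Theta$ are within $\rho$.

A run is *aligned* if at some time its cut and $\theta_*$ form a pair in the cone with $d\ge\rho$.

(b) *The other runs lie in a thin sheet.* Let $\ell=\lceil L/\log(1/(2a^2))\rceil$. Let $\Lambda$ be the set of $\theta\in\Theta$ such that $K^\ell(\theta)$ is within $\rho$ of a fixed point in $\Theta$.

If a run is not aligned, all its cuts in $\Theta$ belong to $\Lambda$. Otherwise its distance from $\theta_*$ would stay at least $\rho$ for $\ell$ steps outside the cone. That would give $d\le(1+1/m)d_1=O(1/N)$, a contradiction.

Two cuts with equal $\beta$ and $d_0>4\cdot3^\ell\rho$ are still more than $4\rho$ apart after $\ell$ steps, so they cannot both be in $\Lambda$. If $a$ is small enough in terms of $\eta$, it follows that

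$$\Lambda\text{ meets each line }\{\beta=\text{const}\}\text{ in a set of diameter at most }N^{-1+\eta/2}. \tag{25}$$

(c) *The PDDP initialization.* The top eigenvalue of the covariance is simple. The PDDP cut therefore has $\beta=O_P(N^{-1/2})$ and $t=-N^{-1}\sum\xi_i+O_P(1/N)$. By Eq. (24), $z_*=(I-A)^{-1}Z+O_P(N^{0.4})$. Hence $\beta_*=O_P(N^{-1/2})$ and

$$t_*-t=\frac1{(1-\lambda)N}\sum_i(m\,\mathrm{sgn}\,\xi_i-\lambda\xi_i)+o_P(N^{-1/2}).$$

Thus $\sqrt N(t_*-t)$ has a nondegenerate normal limit, and the initial ratio $d_1/d_0$ is bounded in probability.

For fixed $k$, Eq. (20) shows that after $k$ steps $d_0$ is at least $2^{-k}-o_P(1)$ times its initial value. Unless the pair has entered the cone, $d_1$ has meanwhile been multiplied by at most $(2a^2)^k$. Taking $k$ large shows that the run is aligned with probability tending to 1.

(d) *The early steps of a random run.* By exchanging labels, assume $u_1>0$, and write $u\propto(1,\beta_0/m)$. Let $\beta_k=D^{2k}\beta_0$, and let $H_k$ be the hyperplane of the cut $(0,\beta_k)$. Let $k_0$ be the first $k$ with $\|\beta_k\|\le m/2$, and put $\alpha=\|\beta_{k_0}\|$.

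If $k_0\ge1$, then $\alpha$ is bounded below by a positive constant. Hence $P(\alpha\le x)=O(x^{p-1})$. Excluding starts of total probability $O(N^{-1/2+\eta/2})$, we assume

$$u_1\ge N^{-1/2+\eta/2},\qquad \alpha\ge N^{-1/(2(p-1))}.$$

Then $k_0=O(L)$. Fix such a $u$ and put $r=\alpha/L^2$. All the following estimates are uniform in $u$.

By Eqs (17) and (19), the normalized offset $c$ of the actual hyperplanes obeys $|c^+|\le0.7|c|+O(L/\sqrt N)$, and so stays $O(L/\sqrt N)$. Suitably scaled normals obey

$$u^{(k+1)}=Qu^{(k)}+O(L/\sqrt N)\|u^{(k)}\|.$$

Since $\|Q\|=1$, we get $u^{(k)}=Q^ku+O(L^2/\sqrt N)$ for $k\le k_0+1$, while $\|Q^ku\|\ge u_1$. Within the ellipsoid, the $k$-th hyperplane is therefore at distance $O(L^2/(u_1\sqrt N))=o(r)$ from $H_k$. In particular, cut number $k_0+1$ lies in

$$\Theta'=\{\theta\in\Theta:\|\beta\|\le\alpha/10\}.$$

This set is invariant under $K$ and contains all the fixed points in $\Theta$.

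We next choose a ball that is split only at step $k_0$. Put $\gamma=\min_ja_j/4$. Consider the points of $H_{k_0}$ whose $y$ is within $\gamma/2$ of $-\gamma\beta_{k_0}/\alpha$. They lie well inside the ellipsoid, and at distance at least a constant times $\alpha$ from all cuts in $\Theta'$.

Each $H_k$ with $k<k_0$ makes an angle with $H_{k_0}$ that is bounded below. Its $2r$-neighbourhood thus covers a fraction $O(r)$ of these points. Since $k_0r\to0$, one of the points avoids all these neighbourhoods. Let $B$ be the ball of radius $r$ around it. Inside $B$ choose balls $B_1,B_2$ of radius $r/4$, on the positive and negative sides of $H_{k_0}$, at distance $r/4$ from it. These choices depend only on $u$ and $N$.

(e) *A random run misses the sheet.* Condition on the data outside $B_1\cup B_2$. This fixes the number $n$ of points inside. Let $n_1$ be the number in $B_1$, let $S_1,S_2$ be the sums of the points in the two balls, and put

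$$S=S_1+S_2,\qquad V=S_1-n_1w .$$

Compare all the data sets in $\Omega$ with given values of $S$ and $V$. By the choice of $B$, they share $w$, the cuts up to number $k_0$, and the map $K$ on $\Theta'$. Hence they share $\Lambda\cap\Theta'$. At step $k_0$ they also share $\nu$, which is determined by $V$.

By Eq. (15), their next cuts have the same $\beta$, and $t$ increases by at least $m/N$ when $n_1$ increases by 1. By Eq. (25), only $O(N^{\eta/2})$ values of $n_1$ are compatible with a run that is not aligned.

By the Chernoff and Hoeffding bounds, the following hold outside an event of probability $O(1/N)$:

– $n$ has order $Nr^p$, and $|n_1-n/2|\le L\sqrt n$;

– $S$ lies in a prescribed ball of radius $Lr\sqrt n$;

– given $S$, the vector $V$ lies in a prescribed tube of length $O(L\sqrt n)$ and radius $O(Lr\sqrt n)$.

Each value of the binomial variable $n_1$ has probability $O(n^{-1/2})$. Given a value in the above range, $S_1$ and $S_2$ are independent, with densities $O((r\sqrt n)^{-p})$. The map $(S_1,S_2)\mapsto(S,V)$ preserves volume. Integrating over $S$ and $V$, the probability that $\Omega$ holds and the run is not aligned is

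$$O\Big(\frac{N^{\eta/2}L^{2p}}{r\sqrt{Nr^p}}+\frac1N\Big)\le N^{-1/2+\eta/2}L^{O(1)}\alpha^{-1-p/2}. \tag{26}$$

**Proposition 4.** Let $a$ be small enough in terms of $\eta$. With probability tending to 1, the PDDP-initialized run and all of $\lfloor N^{1/2-\eta}\rfloor$ randomly initialized runs are aligned.

**Proof.** The PDDP run is covered by (c). Since $P(\alpha\le x)=O(x^{p-1})$ and $p\ge5$, the mean of $\alpha^{-1-p/2}$ is finite. Average Eq. (26) over $u$, add the starts excluded in (d), and take a union bound. The total is at most $P(\Omega^c)+N^{-\eta/2}L^{O(1)}$, which tends to 0. ∎

### 4.4. The clustering performance

The main result now follows. Partitions are compared up to an exchange of labels.

**Proposition 5.** For every $\eta\in(0,1/2)$ there are $a_0,\tau_0,c>0$, depending only on $\eta$, with the following property. Fix an ellipsoid (3) with $a\le a_0$ and $\tau\ge\tau_0$, and draw $N$ independent uniform points from it. Run bisecting K-means once from the PDDP initialization and $\lfloor N^{1/2-\eta}\rfloor$ times from random initializations. With probability at least $1-e^{-c\tau}-o(1)$ as $N\to\infty$:

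(i) the output of every run satisfies both estimates in Eq. (2);

(ii) every refinement of these outputs ends within $\eta\tau$ points of the optimal partition, with $J-J_*\le\eta\tau^2/(pN)$.

**Proof.** Choose $\delta$ small in terms of $\eta$, and then choose $a_0$ and $\tau_0$. We have

$$\det(I-A)=(1-\lambda)\prod_j(1-a_j^2)\ge0.35\,e^{-(1+a^2)\tau}.$$

By item (e) of Subsection 4.1, $\Pi^{z_*}$ is gapped with probability tending to 1. By Propositions 2 and 3, it fails to be regular with probability at most $3e^{-(c_1-a^2)\tau}+o(1)\le e^{-c\tau}+o(1)$. Assume that it is regular and, by Proposition 4, that all runs are aligned.

At the time a run is aligned, write $N(\theta-\theta_*)/(2m)=(\zeta_0,\zeta)$. Then $|\zeta_0|\to\infty$ and $\|\zeta\|\le m|\zeta_0|$. The current state is the response to $\zeta_0+Y_i^T\zeta$, and $|Y_i^T\zeta|\le|\zeta_0|/10$. By (R1), $|h|\ge|\zeta_0|/2$ and $W\le\zeta_0^2$, so the state is distant.

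All later cuts are within $O(L^2/\sqrt N)$ of $\theta_*$, so only inner points move. By Eq. (21), the states form an orbit in the sense of Eq. (5). Proposition 1(i) and Eqs (9) and (23) give, at the end of the run,

$$|\varepsilon|=(1+o_\delta(1))\frac{\tau}{2(1-\lambda)},\qquad J-J_*=(1+o_\delta(1)+o(1))\frac{\tau^2}{(1-\lambda)(p+1)N}.$$

Since $p>\tau_0$ and $\lambda\to2/\pi$, this proves (i).

During refinement, $N(J-J_*)$ decreases and so remains bounded. By Eq. (22), a move from a state of bounded weight can then involve only a point with bounded $s_i$. Thus Eq. (23) applies to the new state and gives $F\ge-\kappa^2$. Proposition 1(ii) restores the bound $W\le C\kappa^2$, which therefore holds throughout.

At the end no deletion decreases $J$, so none raises $F$ by more than $o(1)$. Proposition 1(ii) and Eq. (23) prove (ii). ∎

### 4.5. Restarts versus refinement: concluding remarks

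Proposition 5 is consistent with the infinite-data results of [15]. The fraction of misplaced points tends to 0, and the relative excess of $J$ has order $N^{-2}$. It shows that those results cannot be strengthened to exact optimality on large samples. Under its assumptions:

– PDDP initialization and random initialization leave the same gap, to leading order;

– $N^{1/2-\eta}$ restarts do not reduce the leading term;

– refinement of a single run removes it.

The proof takes $N\to\infty$ for a fixed ellipsoid, and we have not computed $a_0$ or $\tau_0$. It does not cover rounder ellipsoids, and it does not show that the exponent $1/2$ in the number of restarts is optimal.
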